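# A short proof of existence and relaxation for the monopolist's problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghisi and Gobbino studied a monopolist who posts a price list $p$ and forecasts either a cost $\mathcal G(p)$, if indifferent consumers decide in her favour, or a cost $\mathcal F(p)$, if they decide against her. Their hypotheses include compact spaces of consumers and products, continuous data, an outside option, and a disutility that is increasing and bi-Lipschitz in the price. They proved that $\mathcal G$ attains its minimum and is the relaxation of $\mathcal F$, so that $\inf\mathcal F=\min\mathcal G$.

We give a short proof under the same hypotheses. The recovery sequence is explicit: each product that is actually sold receives a discount which is exponential in the profit it yields. One chain of inequalities shows that this works.

We also deduce their approximation of $\mathcal G$ by smooth functions of finitely many variables.

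**Mathematics Subject Classification:** 49J45, 91B.

**Key words:** monopolist, tie-breaking, relaxation, Gamma convergence, non-quasilinear preferences.

## 1 Introduction

The subject of this paper is the main theorem of Ghisi and Gobbino [7] on a general form of the screening model of Rochet and Choné [14]. Our aim is a simpler proof.

We keep the signs and most of the notation of [7]. Thus everybody minimizes: consumers a disutility, called stress, and the monopolist a cost, which is her profit with the opposite sign.

The rest of this section presents the model, the literature, the hypotheses and the results. Section 2 lists the three standard facts on Γ-convergence that we use. Detailed statements are in section 3 and proofs in section 4; the proof of the main theorem occupies sections 4.1–4.3. Two examples in section 5 explain the shape of our discount.

### 1.1 The model

Consumers form a set $X$ and are distributed according to a measure $\mu$. Products form a set $Y$. When consumer $x$ gets product $y$ at price $\pi$, his stress is $s(x,y,\pi)$ and the monopolist's cost is $c(y,\pi)$.

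The monopolist selects a price list $p:Y\to\mathbb R$ from a class $\mathcal P$. The best choices of $x$, and the products that may be sold, are
$$A_p(x):=\operatorname*{arg\,min}_{y\in Y}s(x,y,p(y)),\qquad \mathcal A_p:=\bigcup_{x\in X}A_p(x).$$
Depending on how $x$ breaks ties, the cost of serving him lies between
$$m_p(x):=\min_{y\in A_p(x)}c(y,p(y))\qquad\text{and}\qquad M_p(x):=\max_{y\in A_p(x)}c(y,p(y)).$$
The optimistic and the pessimistic forecasts are
$$\mathcal G(p):=\int_X m_p\,d\mu,\qquad \mathcal F(p):=\int_X M_p\,d\mu.$$
Clearly $\mathcal G\le\mathcal F$.

### 1.2 Previous work

The theorem has two halves, with different histories.

The first half is existence for the optimistic problem. General results are due to Monteiro and Page [12], Carlier [3], Ghisi and Gobbino [7], and Nöldeke and Samuelson [13], among others. Short proofs were given by Carlier and Zhang [4] for general preferences, and by Hart and Nisan [9] for the sale of several goods. For this half we claim no new idea. We follow the direct method and the price bounds of [7]. The only economy is that a limiting argument which recurs there is carried out once, in Lemma 4.1, a variant of Berge's maximum theorem [2].

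The second half is the equality of the two values. In the quasilinear case, where $s=\pi-h(x,y)$ and $c=C(y)-\pi$, there is a well-known device: give back to the buyer a small fixed share of the profit. It appears in Balcan, Blum, Hartline and Mansour [1], who attribute it to Nisan (see [8, Section 6]), and in Madarász and Prat [10]. It can fail when sensitivity to price depends on the product (Example 5.1).

The only proof that we know in full generality is that of [7, Section 4.3], which is also the closest to ours. It first shows that the price lists whose jumps are bounded away from zero are dense in energy. For such a list, it cuts $Y$ into layers according to cost and discounts the layers with geometrically decreasing weights. It then checks, case by case, that the new list is lower semicontinuous. An adjustment for unbounded lists and a diagonal argument complete the proof.

Our exponential is a continuous version of those geometric weights, and the comparison of stress reductions that exploits it also comes from [7]. The new point is to use a continuous weight and to *discount only the compact set $\mathcal A_p$*, on which $p$ is continuous. Lower semicontinuity is then automatic for every $p$. The auxiliary class, the density lemma, the layers, the case analysis, the adjustment for unbounded lists and the diagonal argument all drop out of the relaxation proof.

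### 1.3 Assumptions

The hypotheses and their numbering are those of [7].

- **(Hp 1–3)** $X$ and $Y$ are compact metric spaces, and $\mu$ is a Radon probability measure on $X$.
- **(Hp 4–5)** The functions $s:X\times Y\times\mathbb R\to\mathbb R$ and $c:Y\times\mathbb R\to\mathbb R$ are continuous.
- **(Hp 6)** Some $y_\star\in Y$ satisfies $c(y_\star,0)=0$ and $s(\cdot,y_\star,0)\equiv0$.
- **(Hp 7)** $\mathcal P$ consists of all lower semicontinuous $p:Y\to\mathbb R$ with $p(y_\star)\le0$.
- **(Hp 8)** $c(y,\pi)\ge0$ whenever $\pi\le0$.
- **(Hp 9)** For some constants $0<c_1\le c_2$, all $(x,y,\pi)$ and all $t\ge0$,
$$c_1t\le s(x,y,\pi+t)-s(x,y,\pi)\le c_2t.$$

The product $y_\star$ is the option of not buying, for which nobody can be charged. By (Hp 8), a profit requires a positive price.

### 1.4 Results

The main result is Theorem 1.1 of [7], together with the relaxation statement behind it (see Theorems 3.1–3.3 below).

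**Theorem 1.1** *Under (Hp 1)–(Hp 9), the objects $A_p(x)$, $m_p(x)$, $M_p(x)$, $\mathcal G(p)$, $\mathcal F(p)$ are well defined for all $p\in\mathcal P$ and $x\in X$. The functional $\mathcal G$ attains its minimum on $\mathcal P$, and it is the relaxation of $\mathcal F$ with respect to Γ-convergence of price lists. In particular*
$$\inf_{\mathcal P}\mathcal F=\min_{\mathcal P}\mathcal G.$$

The same tools yield the second result of [7] (see Theorem 3.4).

**Theorem 1.2** *Under (Hp 1)–(Hp 9), there are $C^\infty$ functions $\mathcal G_n$, defined on compact boxes $\mathcal P_n$ of price lists for finitely many products, such that $\min_{\mathcal P_n}\mathcal G_n\to\min_{\mathcal P}\mathcal G$. Every sequence of minimizers of $\mathcal G_n$ has a subsequence that Γ-converges to a minimizer of $\mathcal G$.*

No result of [7] is used in the proofs.

## 2 Gamma convergence: what is needed

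A sequence $p_n:Y\to[-\infty,+\infty]$ *Γ-converges* to $p$, written $p_n\to p$, if for each $y\in Y$:

- $\liminf p_n(y_n)\ge p(y)$ for all sequences $y_n\to y$ (liminf inequality);
- $p_n(y_n)\to p(y)$ for some sequence $y_n\to y$ (recovery sequence).

Functions defined only on a subset of $Y$ are extended by $+\infty$ for this purpose. We use the following facts.

**(Γ1)** A Γ-limit is lower semicontinuous, and is also the Γ-limit of every subsequence.

**(Γ2)** On a compact metric space, every sequence of functions with values in $[-\infty,+\infty]$ has a Γ-convergent subsequence.

**(Γ3)** If $p$ is lower semicontinuous, the constant sequence $p$ Γ-converges to $p$. Adding functions that tend uniformly to $0$ does not alter a Γ-limit.

For (Γ1) see [5, Chapter 6], and for (Γ2) see [5, Proposition 8.1 and Theorem 8.5]. Fact (Γ3) is immediate from the definition.

To say that $\mathcal G$ is the *relaxation* of $\mathcal F$ means that $\liminf\mathcal F(p_n)\ge\mathcal G(p)$ whenever $p_n\to p$ in $\mathcal P$, and that each $p\in\mathcal P$ admits such a sequence with $\mathcal F(p_n)\to\mathcal G(p)$.

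## 3 Statements

Put $k:=\max_{X\times Y}|s(x,y,0)|$ and $K:=(2k+1)/c_1$. By (Hp 9),
$$s(x,y,K)\ge k+1,\qquad s(x,y,-K)\le-k-1\qquad\text{for all }x,y.\tag{3.1}$$
Let $\mathcal P_K:=\{p\in\mathcal P:|p|\le K\}$. Its largest element is the list $\widehat p$ that equals $0$ at $y_\star$ and $K$ elsewhere.

### 3.1 Well posedness, existence, relaxation

**Theorem 3.1** *Assume (Hp 1)–(Hp 9), and let $p\in\mathcal P$.*

1. *Each $A_p(x)$ is nonempty and compact.*
2. *The set $\mathcal A_p$ is compact, and the restriction of $p$ to it is continuous and strictly less than $K$.*
3. *The functions $m_p$ and $M_p$ are well defined, bounded, and respectively lower and upper semicontinuous. Hence $\mathcal G(p)$ and $\mathcal F(p)$ are well defined.*

**Theorem 3.2** *Assume (Hp 1)–(Hp 9). If $p_n\to p$ in $\mathcal P$, then $\liminf\mathcal G(p_n)\ge\mathcal G(p)$. Moreover, $\mathcal G$ attains its minimum over $\mathcal P$ at an element of $\mathcal P_K$.*

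We now define the discount. Given $p\in\mathcal P$, write $\gamma(y):=c(y,p(y))$ and $L:=1+\max_{\mathcal A_p}|\gamma|$. For $n\ge1$ set
$$d_n(y):=\begin{cases}e^{-n(L+\gamma(y))}&\text{if }y\in\mathcal A_p,\\ 0&\text{otherwise.}\end{cases}\tag{3.2}$$
Let $\omega$ be a modulus of continuity of $c$ in the price variable, on the compact set $Y\times[\min p-1,K]$.

**Theorem 3.3** *Assume (Hp 1)–(Hp 9), and let $p\in\mathcal P$. The lists $q_n:=p-d_n$ belong to $\mathcal P$, converge uniformly to $p$, and satisfy*
$$M_{q_n}(x)\le m_p(x)+\frac1n\log\frac{c_2}{c_1}+\omega(e^{-n})\qquad\text{for all }x\in X.\tag{3.3}$$
*Consequently $\mathcal G$ is the relaxation of $\mathcal F$, and $\inf_{\mathcal P}\mathcal F=\min_{\mathcal P}\mathcal G$.*

### 3.2 Approximation

For $\delta\ge0$ and a real function $p$ on a subset $D\subseteq Y$, the *$\delta$-optimal choices* of $x$ are
$$A_p^\delta(x):=\{y\in D:\ s(x,y,p(y))\le s(x,z,p(z))+\delta\ \text{ for all }z\in D\}.$$
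Apart from this notation, nothing in this subsection is used for Theorem 1.1.

**Discrete data.** Take Borel maps $T_n:X\to X$ with finite range such that $T_nx\to x$ for all $x$, for instance nearest point maps onto finer and finer nets. Take finite sets $Y_n\subseteq Y$ containing $y_\star$, with $r_n:=\max_{y\in Y}\operatorname{dist}(y,Y_n)\to0$. Set
$$\mathcal P_n:=\{p:Y_n\to[-K,K]\ :\ p(y_\star)\le0\}.$$

**Discrete costs.** We call a sequence of functions $g_n:X\times\mathcal P_n\to\mathbb R$ *consistent* if they are continuous in $p$ and, for some nonnegative $\delta_n\to0$,
$$\min_{y\in A_p^{\delta_n}(x)}c(y,p(y))-\delta_n\ \le\ g_n(x,p)\ \le\ \max_{y\in A_p^{\delta_n}(x)}c(y,p(y))+\delta_n\tag{3.4}$$
for all $x\in X$ and $p\in\mathcal P_n$.

A smooth example comes from the logit model of choice [11]. By mollifying in $\pi$, choose $s_n$ and $c^{(n)}$ that are $C^\infty$ in $\pi$ and differ from $s$ and $c$ by at most $1/n$ when $|\pi|\le K$. With $\beta_n:=n\log(n|Y_n|)$, put
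$$g_n(x,p):=\sum_{y\in Y_n}\rho(y)\,c^{(n)}(y,p(y)),\qquad \rho(y):=\frac{e^{-\beta_ns_n(x,y,p(y))}}{\sum_{z\in Y_n}e^{-\beta_ns_n(x,z,p(z))}}.\tag{3.5}$$

**Theorem 3.4** *Assume (Hp 1)–(Hp 9). The sequence (3.5) is consistent. For every consistent sequence, the finite sums*
$$\mathcal G_n(p):=\int_Xg_n(T_nx,p)\,d\mu(x),\qquad p\in\mathcal P_n,$$
*have the following properties.*

1. *If $p_n\in\mathcal P_n$ and $p_n\to p\in\mathcal P_K$, then $\liminf\mathcal G_n(p_n)\ge\mathcal G(p)$.*
2. *For each $p\in\mathcal P_K$ there are $p_n\in\mathcal P_n$ with $p_n\to p$ and $\mathcal G_n(p_n)\to\mathcal G(p)$.*
3. *We have $\min_{\mathcal P_n}\mathcal G_n\to\min_{\mathcal P}\mathcal G$, and every sequence of minimizers of $\mathcal G_n$ has a subsequence that Γ-converges to a minimizer of $\mathcal G$.*

The choice (3.5) gives Theorem 1.2. The functionals used in [7] are also covered (Remark 4.3).

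## 4 Proofs

Passages to the limit in the consumers' choices all rest on one lemma.

**Lemma 4.1** *Let $p_n$ be real functions on subsets of $Y$, with $p_n\to p\in\mathcal P$. Let $x_n\to x$, $\delta_n\to0$ and $y_n\in A_{p_n}^{\delta_n}(x_n)$. If $y_n\to y$, then $p_n(y_n)\to p(y)$ and $y\in A_p(x)$.*

*Proof.* Comparing $y_n$ with a recovery sequence for a point $z$ gives
$$\limsup s(x_n,y_n,p_n(y_n))\le s(x,z,p(z))\qquad\text{for all }z\in Y.\tag{4.1}$$
Suppose that $p_n(y_n)\ge p(y)+\eta$ for some $\eta>0$ and infinitely many $n$. Then the left side is at least $s(x,y,p(y)+\eta)>s(x,y,p(y))$, which contradicts (4.1) for $z=y$. Together with the liminf inequality, this shows that $p_n(y_n)\to p(y)$. The left side of (4.1) is therefore $s(x,y,p(y))$, and so $y\in A_p(x)$. $\square$

### 4.1 Proof of Theorem 3.1

*Step 1.* Since $s$ is continuous and increasing in the price, $y\mapsto s(x,y,p(y))$ is lower semicontinuous on the compact space $Y$. This gives (1).

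*Step 2.* The option $y_\star$ has stress at most $0$, so $p<K$ on $\mathcal A_p$ by (3.1). Let $y_n\in A_p(x_n)$ and $y_n\to y$. Every subsequence has a further one along which $x_n$ converges. Hence Lemma 4.1, with $p_n=p$, gives $y\in\mathcal A_p$ and $p(y_n)\to p(y)$. This proves (2).

*Step 3.* By (2), $c(y,p(y))$ is continuous on the compact set $\mathcal A_p$, so $m_p$ and $M_p$ are well defined and bounded. In the setting of Lemma 4.1, whether or not $y_n$ converges, extracting convergent subsequences now gives
$$m_p(x)\le\liminf c(y_n,p_n(y_n))\le\limsup c(y_n,p_n(y_n))\le M_p(x).\tag{4.2}$$
Taking $p_n=p$, and $y_n$ attaining $m_p(x_n)$ or $M_p(x_n)$, we obtain the semicontinuity in (3). $\square$

### 4.2 Proof of Theorem 3.2

**Lower semicontinuity.** Let $p_n\to p$ in $\mathcal P$. The $p_n$ have a common lower bound, since otherwise compactness of $Y$ and the liminf inequality would produce a point where $p=-\infty$. All prices actually paid are below $K$, so the functions $m_{p_n}$ are uniformly bounded. By (4.2) with $x_n=x$, we have $\liminf m_{p_n}(x)\ge m_p(x)$. Fatou's lemma gives the claim.

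**Compactness.** We show that no $p\in\mathcal P$ does better than all the lists in $\mathcal P_K$. Under $\widehat p$ only $y_\star$ is chosen, so $\mathcal G(\widehat p)=0$, and we may suppose that $\mathcal G(p)<0$. By (Hp 8), there are then $x$ and $y\in A_p(x)$ with $p(y)>0$. For all $z\in Y$,
$$s(x,z,p(z))\ge s(x,y,p(y))\ge-k>s(x,z,-K).$$
Thus $p>-K$, and $\min\{p,K\}\in\mathcal P_K$. The lists $p$ and $\min\{p,K\}$ agree on the set $\{p<K\}$, which contains every product chosen under either of them. Hence they give the same value of $\mathcal G$.

**Conclusion.** There is therefore a minimizing sequence in $\mathcal P_K$. By (Γ2), a subsequence Γ-converges. The limit is lower semicontinuous and inherits the constraints $|p|\le K$ and $p(y_\star)\le0$. By the first part, it is a minimizer. $\square$

### 4.3 Proof of Theorem 3.3

**Admissibility.** The function $d_n$ is positive and continuous on the closed set $\mathcal A_p$ and vanishes elsewhere, so it is upper semicontinuous. Also $0\le d_n\le e^{-n}$. Hence $q_n\in\mathcal P$, and $q_n\to p$ uniformly.

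**The estimate.** Fix $x$. Let $y\in A_p(x)$ satisfy $\gamma(y)=m_p(x)$, and let $w\in A_{q_n}(x)$ be arbitrary. Since $y$ is optimal before the discount and $w$ after it, the stress of $w$ has dropped at least as much as that of $y$. With (Hp 9), this gives
$$\begin{aligned}c_1d_n(y)&\le s(x,y,p(y))-s(x,y,q_n(y))\\&\le s(x,w,p(w))-s(x,w,q_n(w))\le c_2d_n(w).\end{aligned}\tag{4.3}$$
The first term is positive, so $w\in\mathcal A_p$. Taking logarithms,
$$\gamma(w)\le m_p(x)+\frac1n\log\frac{c_2}{c_1}.$$
Since $c(w,q_n(w))\le\gamma(w)+\omega(e^{-n})$, this proves (3.3).

**Conclusion.** Integrating (3.3) gives $\limsup\mathcal F(q_n)\le\mathcal G(p)$. On the other hand, Theorem 3.2 gives $\liminf\mathcal F(p_n)\ge\liminf\mathcal G(p_n)\ge\mathcal G(p)$ whenever $p_n\to p$ in $\mathcal P$. So $\mathcal G$ is the relaxation of $\mathcal F$. Choosing for $p$ a minimizer of $\mathcal G$, and recalling that $\mathcal F\ge\mathcal G$, we get $\inf\mathcal F=\min\mathcal G$. $\square$

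The proof of Theorem 1.1 is now complete.

**Remark 4.2** Theorem 1.1 remains true if (Hp 9) is weakened as follows: $s$ is strictly increasing in $\pi$, and (3.1) holds for some $K>0$. Lemma 4.1 and sections 4.1–4.2 use nothing more, so only the discount has to be changed. We do this with layers as in [7], but again only on $\mathcal A_p$.

Let $a(t)$ and $b(t)$ be the minimum and maximum of $s(x,y,p(y))-s(x,y,p(y)-t)$ over the compact set $X\times\mathcal A_p$. Then $a(t)>0$ for $t>0$, and $b(t)$ decreases to $0$ as $t\downarrow0$. Given $\eta\in(0,1)$, choose $\eta=t_0>t_1>\dots>0$ with $b(t_{i+1})<a(t_i)$. Put $d(y):=t_{i(y)}$ on $\mathcal A_p$, where $i(y):=\lceil(L+\gamma(y))/\eta\rceil$, and $d:=0$ elsewhere.

The superlevel sets of $d$ are closed, so $p-d\in\mathcal P$. For $y\in A_p(x)$ and $w\in A_{p-d}(x)$, the middle inequality of (4.3) gives $w\in\mathcal A_p$ and $a(d(y))\le b(d(w))$. Hence $i(w)\le i(y)$, and $\gamma(w)\le\gamma(y)+\eta$. Therefore $\mathcal F(p-d)\le\mathcal G(p)+\eta+\omega(\eta)$, with $0\le d\le\eta$.

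### 4.4 Proof of Theorem 3.4

Let $B:=\max\{|c(y,\pi)|:y\in Y,\ |\pi|\le K\}$.

**Consistency of (3.5).** If $y\in Y_n\setminus A_p^{3/n}(x)$, then $s_n(x,y,p(y))\ge s_n(x,z,p(z))+1/n$ for some $z\in Y_n$. Hence $\rho(y)\le e^{-\beta_n/n}=1/(n|Y_n|)$, and these products have total weight at most $1/n$. Replacing $c^{(n)}$ by $c$, and then moving this weight to an optimal product, changes the sum (3.5) by at most $(2B+1)/n$. So (3.4) holds with $\delta_n=(2B+3)/n$.

**The liminf inequality.** Let $p_n\in\mathcal P_n$ and $p_n\to p\in\mathcal P_K$. By (3.4), and by (4.2) with $x_n=T_nx$, all limit points of $g_n(T_nx,p_n)$ lie in $[m_p(x),M_p(x)]$. Since $|g_n|\le B+\delta_n$, Fatou's lemma applies in both directions:
$$\mathcal G(p)\le\liminf\mathcal G_n(p_n)\le\limsup\mathcal G_n(p_n)\le\mathcal F(p).\tag{4.4}$$
This proves (1). The same argument works along subsequences.

**The limsup inequality.** Fix $p\in\mathcal P_K$.

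*Step 1. There are $q_j\in\mathcal P_K$, converging uniformly to $p$, with $\limsup\mathcal F(q_j)\le\mathcal G(p)$.*

If $\min p>-K$, the lists of Theorem 3.3 lie in $\mathcal P_K$ for large $j$. If $\min p=-K$, we raise prices instead of lowering them. Let $a_j:=e^{-j(L-\gamma)}$ on $\mathcal A_p$ and $a_j:=e^{-j/2}$ elsewhere. This function is lower semicontinuous, so $q_j:=\min\{p+a_j,\widehat p\}$ belongs to $\mathcal P_K$, and $0\le q_j-p\le e^{-j/2}$.

Let $j$ be so large that $c_2e^{-j/2}<\min\{1,c_1\}$, and let $y\in A_p(x)$ and $w\in A_{q_j}(x)$. By (3.1), a product with $p=-K$ still has negative stress under $q_j$, whereas $s(x,w,\widehat p(w))\ge0$. Hence $q_j(w)=p(w)+a_j(w)$. As in (4.3),
$$\begin{aligned}c_1a_j(w)&\le s(x,w,q_j(w))-s(x,w,p(w))\\&\le s(x,y,q_j(y))-s(x,y,p(y))\le c_2a_j(y).\end{aligned}$$
The last term is at most $c_2e^{-j}<c_1e^{-j/2}$, so $w\in\mathcal A_p$. Taking logarithms gives $\gamma(w)\le\gamma(y)+j^{-1}\log(c_2/c_1)$. Estimate (3.3) follows as before, and we integrate it.

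*Step 2. Discretization.* For $q\in\mathcal P_K$ define $R_nq\in\mathcal P_n$, as in [7], by
$$R_nq(y):=\min\{q(z):z\in Y,\ \operatorname{dist}(z,y)\le r_n\}.$$
Then $R_nq\to q$. Indeed, the liminf inequality follows from the lower semicontinuity of $q$, and a point $y_n\in Y_n$ nearest to $y$ satisfies $R_nq(y_n)\le q(y)$.

By (4.4), $\limsup_n\mathcal G_n(R_nq_j)\le\mathcal F(q_j)$ for each $j$. If $j(n)\to\infty$ slowly enough, the lists $p_n:=R_nq_{j(n)}$ therefore satisfy $\limsup\mathcal G_n(p_n)\le\mathcal G(p)$. Moreover $|p_n-R_np|\le\sup|q_{j(n)}-p|\to0$ on $Y_n$, so $p_n\to p$ by (Γ3). Together with (1), this proves (2).

**Minima and minimizers.** Each $\mathcal G_n$ is continuous on a compact box, so it has a minimizer $p_n$. Applying (2) to a minimizer of $\mathcal G$ in $\mathcal P_K$ gives $\limsup\mathcal G_n(p_n)\le\min\mathcal G$. By (Γ2), every subsequence of $(p_n)$ has a further subsequence with a Γ-limit $p$. Since $y_\star\in Y_n$ and $r_n\to0$, this limit lies in $\mathcal P_K$. Along that subsequence, (4.4) gives $\mathcal G(p)\le\liminf\mathcal G_n(p_n)$. This proves (3). $\square$

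**Remark 4.3** The scheme of [7, Section 3.2] is consistent, so Theorem 3.4 contains Theorem 3.4 of [7]. In that scheme $T_n$ is a nearest point map, $|Y_n|=n$, the smoothed data $s_n$ and $c^{(n)}$ are within some $\varepsilon_n\to0$ of $s$ and $c$ for $|\pi|\le K$, and
$$g_n(x,p)=-\frac1n\log\Big(\frac1n\sum_{y\in Y_n}e^{-nf(y)}\Big),\qquad f(y)=c^{(n)}(y,p(y))+5B\,\Psi(y).$$
The penalty $\Psi(y)\in[0,1]$ vanishes if $y$ minimizes $s_n(x,\cdot,p(\cdot))$, and equals $1$ if $y$ misses the minimum by at least $1/n$.

Write $A:=A_p^{2\varepsilon_n+1/n}(x)$. On $A$ we have $f(y)\ge c(y,p(y))-\varepsilon_n$, and outside $A$ we have $f\ge4B-\varepsilon_n$. A minimizer $y$ of $s_n(x,\cdot,p(\cdot))$ lies in $A$ and satisfies $f(y)\le c(y,p(y))+\varepsilon_n$. Since $0\le g_n-\min f\le(\log n)/n$, condition (3.4) holds with $\delta_n=2\varepsilon_n+(1+\log n)/n$.

## 5 Counterexamples

Two natural simplifications of (3.2) fail. Both examples have a single consumer and satisfy (Hp 1)–(Hp 9).

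The first shows that the exponential cannot be replaced by a fixed share of the profit.

**Example 5.1** Let $Y=\{y_\star,y_1,y_2\}$ and $c(y,\pi)=-\pi$, and let the stresses of the three products at price $\pi$ be $\pi$, $\pi-2$ and $3(\pi-1)$. Under $p=(0,2,1)$ they are all tied, and $\mathcal G(p)=-2$.

Giving back a share $\varepsilon>0$ of the profit leads to the list $(1-\varepsilon)p$, with stresses $0$, $-2\varepsilon$, $-3\varepsilon$. The consumer takes $y_2$, so $\mathcal F((1-\varepsilon)p)=-1+\varepsilon$, which stays away from $\mathcal G(p)$.

With (3.2) the stresses are $-e^{-3n}$, $-e^{-n}$, $-3e^{-2n}$. For $n\ge2$ the consumer takes $y_1$, and $\mathcal F(q_n)=-2+e^{-n}$.

The second shows why the discount is confined to $\mathcal A_p$.

**Example 5.2** Let $Y=[0,1]$, $y_\star=0$, $s(x,y,\pi)=\pi$ and $c(y,\pi)=-\sqrt{\max\{\pi,0\}}$. Let $p$ vanish at the points $1/i$, $i\ge1$, and let $p(y)=y$ elsewhere. Then $p\in\mathcal P$ and $L=1$.

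If the exponential discount were applied to every product, the new price at $1/i$ would be $-e^{-n}$. The new prices at nearby points would tend to $1/i-e^{-n}e^{n/\sqrt i}$, which is less than $-e^{-n}$ for large $i$. So the new list would fail to be lower semicontinuous for every $n$.

For background on optimistic and pessimistic formulations of nested minimum problems in general, see [6].
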